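\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{SA}[theorem]{Standing Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\oD}{\overline{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\Wl}{W^2_{p,\mathrm{loc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
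\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stochastic representations for all solutions]{Stochastic Representations for All Solutions of Bellman and Isaacs Dirichlet Problems with Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider uniformly elliptic Bellman and Isaacs equations on bounded domains with an exterior density condition. The action spaces are compact, and the coefficients are continuous in the controls and only measurable in the state. The drift is dominated in $L_d$ and the running cost in $L_p$, where $p$ lies in Krylov's range $(d_0,d)$. The Dirichlet problem may then have many $L_p$-viscosity solutions. Criens, Park and Park identified the minimal solution of the Bellman problem with the value function. We represent every solution, and we do not assume convexity. A continuous function with the given boundary values is a solution if and only if it satisfies the martingale optimality principle for a pair of feedback controls and a selection of strong Markov diffusions. The extremal solutions are the payoffs that the two players can guarantee. We also prove that the solutions are exactly the uniform limits of value functions of problems whose drift and diffusion coefficients are smooth in the state and approximate the given ones. This answers a question of the same authors. Finally, the solution set is a compact retract of $C(\overline D)$ under an order-preserving nonexpansive map. The proofs rest on a two-sided approximation of viscosity solutions by Sobolev functions that solve the equation outside a small set.
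\end{abstract}

\maketitle

\section{Introduction}

When the coefficients of a controlled diffusion are regular, its Hamilton--Jacobi--Bellman (HJB) equation has one solution, and that solution is the value function. When the diffusion coefficient is only measurable, uniqueness can fail, even without control \cite{Nad,Saf}. Criens, Park and Park \cite[Theorem~3.3]{CPP} recently showed that the value function is then the minimal $L_p$-viscosity solution, and in fact the minimal supersolution. Their theorem gives a stochastic meaning to one element of a solution set that can be infinite \cite[Appendix~A]{CPP}. This leads to three questions.
\begin{enumerate}[label=(\roman*)]
\item Do the other solutions also come from the control problem, and does the answer depend on the concavity of the Hamiltonian?
\item Which solutions can be reached by smoothing the coefficients? In particular, can the value function be reached? The latter is asked in \cite[Remark~3.8]{CPP}.
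\item What is the structure of the solution set?
\end{enumerate}
We answer them for uniformly elliptic Isaacs equations, which include the HJB equations of \cite{CPP}. Every solution is the saddle-point payoff of a feedback game, once a diffusion has been suitably selected for each pair of feedbacks (Theorem~\ref{thm:main}). Every solution is a limit of value functions with smooth coefficients (Theorem~\ref{thm:smooth}). The solution set is a compact contractible lattice (Theorem~\ref{thm:set}).

\subsection{Setting and the non-uniqueness phenomenon}
Two players steer the process
\[
dX_t=b(\lambda_t,\gamma_t,X_t)\,dt+\sqrt a(\lambda_t,\gamma_t,X_t)\,dW_t
\]
until it leaves a bounded domain $D\subset\R^d$, $d\ge2$. The first chooses $\lambda$ from a compact set $\Lambda$ and minimizes the expectation of $f(X_{\tau_D})+\int_0^{\tau_D}g(\lambda_t,\gamma_t,X_t)\,dt$. The second chooses $\gamma$ from a compact set $\Gamma$ and maximizes it. The Dirichlet problem is
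\begin{equation}\label{eq:DP}
\begin{cases}
\displaystyle-\min_{\lambda\in\Lambda}\max_{\gamma\in\Gamma}\Big\{\langle b(\lambda,\gamma,x),\nabla u\rangle+\tfrac12\tr\big[a(\lambda,\gamma,x)\nabla^2u\big]+g(\lambda,\gamma,x)\Big\}=0,&x\in D,\\
u=f,&x\in\partial D.
\end{cases}
\end{equation}
The functions $a,b,g$ are continuous in the controls and Borel in $x$, and $a$ is bounded and uniformly elliptic. The drift is dominated in $L_d$, and $g$ is dominated in $L_p$ for some $p\in(d_0,d)$, where $d_0$ is the exponent from Krylov's theory \cite{K1,K2,K3}. The function $f$ is continuous, and the complement of $D$ has uniformly positive density at boundary points. The setting of \cite{CPP} is the case where $\Gamma$ is a point, with an exterior ball condition and a quantitative continuity in $\lambda$.

Fixing feedback controls does not fix the law of $X$, because the resulting stochastic equation may have several weak solutions. Our results show that this freedom accounts for all of the non-uniqueness in \eqref{eq:DP}.

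\subsection{Main results}
Under the assumptions above, Theorem~\ref{thm:main} states that $u\in C(\oD)$ with $u=f$ on $\partial D$ solves \eqref{eq:DP} if and only if there are feedbacks $\alpha^*,\beta^*$ and a strong Markov diffusion for each pair of feedbacks such that
\[
u(X_{t\wedge\tau_D})+\int_0^{t\wedge\tau_D}g\,ds
\]
is a supermartingale when the minimizer plays $\alpha^*$ and a submartingale when the maximizer plays $\beta^*$. In particular, every solution is the expected payoff of one strong Markov diffusion, for all starting points at once. Supersolutions and subsolutions are each characterized by one half of this property. The minimal and maximal solutions are the payoffs that the two players can guarantee against all responses and all weak solutions. For the HJB equation this contains \cite[Theorem~3.3]{CPP}, produces an optimal feedback that is not relaxed, and also gives the maximal solution asked about in \cite[Remark~3.6]{CPP}.

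Theorem~\ref{thm:smooth} states that the possible limits of value functions under smoothing of $a$ and $b$ are exactly the solutions of \eqref{eq:DP}. The action spaces and costs are left unchanged. Thus the lower semicontinuity in \cite[Proposition~3.7]{CPP} is attained, and every other solution also occurs as a limit.

Theorem~\ref{thm:set} holds for all uniformly elliptic Hamiltonians with an $L_d$ gradient coefficient and an $L_p$ free term. It provides an order-preserving nonexpansive retraction of $C(\oD)$ onto the solution set. Either the solution is unique, or the extremal solutions differ at every point of $D$ and the graphs of the solutions fill the region between them.

\subsection{Strategy of the proof}
The argument of \cite{CPP} approximates a supersolution from below by Sobolev functions that touch it outside a small set. This gives an inequality between the supersolution and a payoff. To obtain an equality for an arbitrary solution $u$, we need Sobolev functions that \emph{solve} a slightly modified equation and remain close to $u$. They cannot come from an approximation scheme that ignores $u$, since such a scheme has no reason to converge to it.

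Our main step is Lemma~\ref{lem:two}. We touch $u$ from both sides and modify the equation on the small set where contact fails. There the operator switches between the two Pucci operators according to whether the unknown lies above or below a target profile. The two touching functions become barriers for the new equation, and a cutoff in the sense of Krylov makes it solvable in $\Wl$. The solution depends monotonically and nonexpansively on the profile. Mollifying the modified coefficients gives Theorem~\ref{thm:smooth}, and varying the profile gives Theorem~\ref{thm:set}. For Theorem~\ref{thm:main}, we read off feedbacks from the almost everywhere derivatives of $u$, apply the approximation to the resulting linear equation, and take a limit of Markov processes.

\subsection{Related literature}
The closest work is \cite{CPP}. Lemmas~\ref{lem:measure} and~\ref{lem:touch} below are versions of its Lemma~4.2, and the passage to the limit in Lemma~\ref{lem:linear} follows its pattern. We include proofs because our Hamiltonians and domains are more general.

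$L_p$-viscosity solutions were introduced in \cite{CCKS} and developed for $L_d$-drifts in \cite{KS}. The case $p=d$ is studied in \cite{Sw} and is not treated here. For bounded first-order coefficients, extremal solutions were constructed in \cite{JS}, the relation to almost everywhere derivatives was studied in \cite{CKSS}, and solutions were shown in \cite{J,JKS} to be limits of strong solutions of approximating equations. The approximating operators there involve spatial transformations and convex combinations of the given one, see \cite[Remark~4.3]{CPP}. Ours keep the control structure and allow an unbounded drift. Cutoff equations, and their convergence to extremal solutions for bounded first-order coefficients, are due to Krylov \cite{Kcut,Kers}. Lemma~\ref{lem:ext} adapts that idea.

For linear equations, Krylov \cite{K2} showed that payoffs of Markov diffusions are viscosity solutions. Without drift and running cost, Criens \cite[Discussion~2.10]{C} deduced from the approximation theory that each value $u(x)$ of a solution is the payoff of some weak solution. The same paper constructs optimal strong Markov relaxed controls for bounded lower semicontinuous costs. The martingale optimality principle goes back to \cite{DV}, and feedbacks with counter-strategies to \cite{KSu}; see \cite{Kgame,PTZ,Si} for stochastic games. Constructing a Markov process as a limit by means of H\"older estimates is a known device \cite{Bass}. Theorem~\ref{thm:set} is analogous to Bruck's theorem on fixed point sets of nonexpansive maps \cite{Br}, which we do not use.

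\subsection{Organization}
Section~\ref{sec:setting} describes the game. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Appendix~\ref{app} proves two lemmas of a standard kind on viscosity and Sobolev solutions.

\section{The Game Setting}\label{sec:setting}

Fix $d\ge2$, $\delta\in(0,1)$, $K>0$ and a Borel function $\fb\colon\R^d\to[0,\infty)$ with $\|\fb\|_{L_d(\R^d)}\le K$. Let $\Sd$ be the space of symmetric $d\times d$ matrices, and let $\Sd_\delta$ consist of those with spectrum in $[\delta,1/\delta]$. Let $\Lambda$ and $\Gamma$ be non-empty compact metric spaces.

\begin{SA}\label{SA1}
The maps $a\colon\Lambda\times\Gamma\times\R^d\to\Sd_\delta$ and $b\colon\Lambda\times\Gamma\times\R^d\to\R^d$ are continuous in $(\lambda,\gamma)$ and Borel in $x$, and $\|b(\lambda,\gamma,x)\|\le\fb(x)$.
\end{SA}

A \emph{coefficient pair} consists of Borel maps $\hat a\colon\R^d\to\Sd_\delta$ and $\hat b\colon\R^d\to\R^d$ with $\|\hat b\|\le\fb$. Its operator is $\hat L\varphi:=\langle\hat b,\nabla\varphi\rangle+\frac12\tr[\hat a\nabla^2\varphi]$. A \emph{diffusion} for the pair is a time-homogeneous Markov family $(P_x)_{x\in\R^d}$ on $C(\R_+;\R^d)$ such that $P_x$ is the law of a weak solution of
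\begin{equation}\label{eq:SDE}
dX_t=\hat b(X_t)\,dt+\sqrt{\hat a}(X_t)\,dW_t,\qquad X_0=x.
\end{equation}
Every pair has a diffusion \cite[Theorem~1.7]{K1}, and every diffusion is strong Markov and strong Feller \cite[Corollary~4.2, Theorem~4.12]{K2}. Results from \cite{K1,K2,K3} are numbered as in the arXiv versions.

Let $\cA$ be the set of Borel maps $\alpha\colon\R^d\to\Lambda$, and let $\cB$ be the set of Borel maps $\beta\colon\Lambda\times\R^d\to\Gamma$. We call their elements \emph{feedbacks}. The maximizer sees the current action of the minimizer, which matches the order in \eqref{eq:DP}; no Isaacs condition is assumed. For a function $\phi$ of $(\lambda,\gamma,x)$, put
\[
\phi^{\alpha\beta}(x):=\phi\big(\alpha(x),\beta(\alpha(x),x),x\big).
\]
A diffusion for $(\alpha,\beta)$ means one for the pair $(a^{\alpha\beta},b^{\alpha\beta})$, whose operator is $L^{\alpha\beta}$.

We also allow a player to answer a feedback by a general relaxed control. A \emph{response} to $\beta\in\cB$ from $x$ consists of a filtered probability space carrying a Brownian motion $W$, a progressively measurable process $m$ of probability measures on $\Lambda$, and a continuous adapted process $X$ with
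\[
dX_t=b_t\,dt+\sqrt{a_t}\,dW_t,\qquad X_0=x,\qquad\text{where }\ \phi_t:=\int_\Lambda\phi\big(\lambda,\beta(\lambda,X_t),X_t\big)\,m_t(d\lambda).
\]
The collection of responses is $\cK_\beta(x)$. The responses $\cK^\alpha(x)$ to $\alpha\in\cA$ are defined in the same way, with $m_t$ a probability measure on $\Gamma$ and $\phi_t:=\int_\Gamma\phi(\alpha(X_t),\gamma,X_t)\,m_t(d\gamma)$. A diffusion for $(\alpha,\beta)$ yields a \emph{feedback response} in both collections. If $\Gamma$ is a point, the laws of the responses in $\cK_\beta(x)$ are the relaxed control rules of \cite{CPP}, see \cite[Remark~2.2]{C}.

\section{A Stochastic Representation for All Solutions}\label{sec:results}

\subsection{Main results}
Let $d_0=d_0(d,\delta,K)\in(d/2,d)$ be Krylov's exponent, specified in Section~\ref{sec:visc}, and fix $p\in(d_0,d)$. We write $|E|$ for Lebesgue measure and $\tau_G$ for the exit time of $X$ from an open set $G$.

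\begin{SA}\label{SA2}
The set $D\subset\R^d$ is a bounded domain, and there are $\kappa,r_0>0$ with
\begin{equation}\label{eq:dens}
|B_r(y)\setminus D|\ge\kappa|B_r(y)|,\qquad y\in\partial D,\ 0<r\le r_0.
\end{equation}
Further, $f\in C(\partial D)$, and $g\colon\Lambda\times\Gamma\times D\to\R$ is continuous in $(\lambda,\gamma)$ and Borel in $x$, with $|g(\lambda,\gamma,x)|\le\fg(x)$ for some $\fg\in L_p(D)$.
\end{SA}

Condition \eqref{eq:dens} holds for Lipschitz domains and under the uniform exterior ball condition. The payoff of a response is $J:=E[f(X_{\tau_D})+\int_0^{\tau_D}g_t\,dt]$, which is finite by \eqref{eq:kry} below. For a diffusion for $(\alpha,\beta)$, we denote it by $J^{\alpha\beta}(P_x)$. The guaranteed payoffs are
\[
v^-(x):=\sup_{\beta\in\cB}\ \inf_{\cK_\beta(x)}J,\qquad v^+(x):=\inf_{\alpha\in\cA}\ \sup_{\cK^\alpha(x)}J,\qquad x\in\oD.
\]
The Hamiltonian of \eqref{eq:DP} is $H(x,q,A):=\min_\lambda\max_\gamma\{\langle b,q\rangle+\frac12\tr[aA]+g\}$, with $a,b,g$ evaluated at $(\lambda,\gamma,x)$. For any Hamiltonian $F$ we write $F[\varphi](x):=F(x,\nabla\varphi(x),\nabla^2\varphi(x))$. Functions in $\Wl$ are taken continuous, and their derivatives Borel.

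\begin{definition}[\cite{CCKS}]
Let $G\subset D$ be open. A function $u\in C(G)$ is an \emph{$L_p$-viscosity supersolution for $F$ in $G$} if $\operatorname{ess\,lim\,inf}_{x\to x_0}F[\varphi](x)\le0$ whenever $\varphi\in\Wl(G)$ and $u-\varphi$ has a local minimum at $x_0\in G$. It is a \emph{subsolution} if $\operatorname{ess\,lim\,sup}_{x\to x_0}F[\varphi](x)\ge0$ at local maxima. For the Dirichlet problem we require in addition that $u\in C(\oD)$ and that $u\ge f$, respectively $u\le f$, on $\partial D$. A \emph{solution} is both a sub- and a supersolution.
\end{definition}

From now on, all sub- and supersolutions are meant in this sense. For $u\in C(\oD)$, set
\[
Y^{\alpha\beta}_t:=u(X_{t\wedge\tau_D})+\int_0^{t\wedge\tau_D}g^{\alpha\beta}(X_s)\,ds.
\]
A property holds \emph{under a diffusion} if it holds under $P_x$ for every $x\in D$.

\begin{theorem}\label{thm:main}
Let Standing Assumptions~\ref{SA1} and~\ref{SA2} hold, with $p\in(d_0,d)$, and let $u\in C(\oD)$.
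\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose $u\ge f$ on $\partial D$. Then $u$ is a supersolution of \eqref{eq:DP} if and only if there is $\alpha^*\in\cA$ such that, for every $\beta\in\cB$, the process $Y^{\alpha^*\beta}$ is a supermartingale under some diffusion for $(\alpha^*,\beta)$. Likewise, if $u\le f$ on $\partial D$, then $u$ is a subsolution if and only if there is $\beta^*\in\cB$ such that, for every $\alpha\in\cA$, the process $Y^{\alpha\beta^*}$ is a submartingale under some diffusion for $(\alpha,\beta^*)$.
\item Suppose $u=f$ on $\partial D$. Then $u$ solves \eqref{eq:DP} if and only if there are $(\alpha^*,\beta^*)\in\cA\times\cB$ and, for each $(\alpha,\beta)$, a diffusion $(P^{\alpha\beta}_x)$ under which $Y^{\alpha\beta}$ is a supermartingale if $\alpha=\alpha^*$ and a submartingale if $\beta=\beta^*$. In that case, for all $\alpha,\beta$ and $x\in\oD$,
\begin{equation}\label{eq:saddle}
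J^{\alpha^*\beta}(P_x^{\alpha^*\beta})\le u(x)=J^{\alpha^*\beta^*}(P_x^{\alpha^*\beta^*})\le J^{\alpha\beta^*}(P_x^{\alpha\beta^*}).
\end{equation}
\item The functions $v^-$ and $v^+$ solve \eqref{eq:DP}. The first is the minimal supersolution and the second is the maximal subsolution. Neither changes if only feedback responses are allowed.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:concl}. If $\Gamma$ is a point, we drop $\beta$ from the notation, and $v:=v^-$ is the value function of \cite{CPP}.

\begin{corollary}\label{cor:HJB}
In the setting of Theorem~\ref{thm:main}, let $\Gamma$ be a point. For every solution $u$ there are diffusions $(P^\alpha_x)$, $\alpha\in\cA$, and $\alpha^*\in\cA$ such that
\[
u(x)=J^{\alpha^*}(P^{\alpha^*}_x)=\min_{\alpha\in\cA}J^\alpha(P^\alpha_x),\qquad x\in\oD.
\]
In particular, the relaxed value $v$ is attained, at all starting points, by one non-relaxed feedback and one diffusion. If $\Lambda$ is also a point, then $u\in C(\oD)$ is a solution if and only if it is the payoff of a diffusion.
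\end{corollary}

\begin{proof}
The first two claims follow from \eqref{eq:saddle} and part~(c). If $u$ is the payoff of a diffusion, the Markov property makes $Y$ a martingale, so the last claim follows from part~(b).
\end{proof}

\begin{remark}
(a) Take $\alpha^*$ from Theorem~\ref{thm:main}~(a) for $v^-$ and $\beta^*$ for $v^+$. Then the single pair $(\alpha^*,\beta^*)$ has one diffusion with payoff at most $v^-$ and one with payoff at least $v^+$. So non-uniqueness for \eqref{eq:DP} always forces weak non-uniqueness for one of the feedback equations.

(b) The selected diffusions depend on $u$. We do not claim that the outer extrema in the definitions of $v^\pm$ are attained.
\end{remark}

\subsection{Stability with respect to the coefficients}
Call $(a_n,b_n)_{n\ge1}$ an \emph{approximation} of $(a,b)$ if each $(a_n,b_n)$ satisfies Standing Assumption~\ref{SA1} with the same $\delta$ and a bound $\fb_n$, where $\|\fb_n\|_{L_d}\le K$ and $\fb_n\to\fb$ in $L_d(\R^d)$, and if
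\[
\max_{\lambda,\gamma}\big(\|a_n-a\|+\|b_n-b\|\big)(\lambda,\gamma,x)\to0\quad\text{for a.e. }x\in\R^d.
\]
Call it \emph{smooth} if $a_n$ and $b_n$ are jointly continuous and $C^\infty$ in $x$, with bounded derivatives of each order. Let $v_n^\pm$ be the guaranteed payoffs for $(a_n,b_n)$ with the original costs $f,g$.

\begin{theorem}\label{thm:smooth}
Let the assumptions of Theorem~\ref{thm:main} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every approximation, the sequences $(v_n^-)$ and $(v_n^+)$ are relatively compact in $C(\oD)$, and their accumulation points solve \eqref{eq:DP}.
\item For every solution $u$ of \eqref{eq:DP} there is a smooth approximation such that $v_n^-\to u$ and $v_n^+\to u$ uniformly on $\oD$.
\end{enumerate}
\end{theorem}

Part~(a) is the expected compactness statement, compare \cite[Proposition~2.9]{C}; the content lies in~(b). If $\Gamma$ is a point, it shows that $v$ is the smallest limit of value functions with smooth coefficients. This answers the question in \cite[Remark~3.8]{CPP} for $\fg\in L_p(D)$, $p>d_0$. It also shows that $v$ is stable under all smooth approximations exactly when \eqref{eq:DP} has a unique solution.

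\subsection{General Hamiltonians}
Define the extremal operators
\[
\cM^+(x,q,A):=\max_{a'\in\Sd_\delta}\tfrac12\tr[a'A]+\fb(x)\|q\|,\qquad\cM^-(x,q,A):=-\cM^+(x,-q,-A).
\]
Let $\fH$ be the class of Borel maps $F\colon D\times\R^d\times\Sd\to\R$ such that $F(\cdot,0,0)\in L_p(D)$ and
\begin{equation}\label{eq:struct}
\cM^-(x,q-q',A-A')\le F(x,q,A)-F(x,q',A')\le\cM^+(x,q-q',A-A').
\end{equation}
It contains $H$. For $F\in\fH$, let $\Sigma$ be the set of solutions of the Dirichlet problem for $F$ with datum $f$.

\begin{theorem}\label{thm:set}
Let $D$ and $f$ be as in Standing Assumption~\ref{SA2}, let $p\in(d_0,d)$ and $F\in\fH$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $\Sigma$ has a least element $\underline u$ and a greatest element $\overline u$. Either $\underline u=\overline u$, or $\underline u<\overline u$ everywhere in $D$.
\item The set $\Sigma$ is compact in $C(\oD)$, and there is a map $R\colon C(\oD)\to\Sigma$ with $Ru=u$ for $u\in\Sigma$ and
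\begin{equation}\label{eq:R}
\max_{\oD}(R\psi-R\psi')\le\max_{\oD}(\psi-\psi')_+,\qquad\psi,\psi'\in C(\oD).
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{eq:R}, the map $R$ preserves order and is nonexpansive. Hence $\Sigma$ is contractible, and it is a lattice in which the least upper bound of $u_0,u_1$ is $R(\max\{u_0,u_1\})$. The curve $t\mapsto R((1-t)\underline u+t\overline u)$ is continuous and increasing in $\Sigma$, so
\[
\{u(x):u\in\Sigma\}=[\underline u(x),\overline u(x)],\qquad x\in\oD.
\]
Thus the continuum of solutions found in the example of \cite[Appendix~A]{CPP} appears whenever uniqueness fails.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{The viscosity solution property}\label{sec:visc}
We first state the results of Krylov that we use. Let $d_0$ be the largest of the exponents in \cite{K1,K2,K3} for the ellipticity constant $\delta$ and the drift bounds $K$ and $2K$. The factor $2$ is needed because the operators in \cite{K3} have no factor $\frac12$. Constants $N$ may change from line to line. In (K1)--(K4) they depend only on $d,\delta,K,p$ unless stated otherwise, and later also on $D$. The set $G$ is bounded and open.

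\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item \cite[Theorems~1.3, 2.7]{K1}. Let $dX_t=b_t\,dt+\sqrt{a_t}\,dW_t$ start at a point of $G$, with $a_t\in\Sd_\delta$ and $\|b_t\|\le\fb(X_t)$. Then, for Borel $\ell$,
\begin{equation}\label{eq:kry}
E\int_0^{\tau_G}|\ell(X_t)|\,dt\le N(\diam G)^{2-d/p}\|\ell\|_{L_p(G)}.
\end{equation}
It\^o's formula holds for functions in $W^2_p(\R^d)$, and its stochastic integral is a martingale.

\item \cite[Theorem~1.1]{K1}. Let coefficient pairs satisfy $a_k\to\hat a$ a.e.\ and $b_k\to\hat b$ in $L_d(\R^d)$. Then laws of weak solutions for $(a_k,b_k)$ started at $x$ are tight, and their accumulation points are laws of weak solutions of \eqref{eq:SDE}.

\item \cite[Theorems~3.1, 3.7, 4.1, Corollary~4.10]{K2}. A diffusion, with semigroup $T_t$ and resolvent $U_s$, satisfies $E_x\|X_t-X_{t'}\|^2\le N|t-t'|$ and $\|T_t\phi\|_{L_p}\le N\|\phi\|_{L_p}$. There is $\nu>0$ with $|U_s\phi(x)-U_s\phi(y)|\le N_s\|\phi\|_{L_p}\|x-y\|^\nu$. There is $\mu\ge1$ such that, for $B=B_r(x)$, Borel $E\subset B$ and $\xi=|E|/|B|$,
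\begin{equation}\label{eq:occ}
P_x\Big(\int_0^{\tau_B}\1_E(X_t)\,dt\ge N^{-1}\xi^\mu r^2\Big)\ge N^{-1}\xi^{2\mu}.
\end{equation}
The constants $\nu,\mu,N_s$ do not depend on the coefficient pair or on the diffusion.

\item \cite[Theorems~2.1, 2.4, 2.5]{K3}. Let $z\in\Wl(G)\cap C(\overline G)$, and let $\hat L$ belong to a coefficient pair. Then
\begin{equation}\label{eq:ABP}
z\le\max_{\partial G}z+N(\diam G)^{2-d/p}\|(\hat Lz)_-\|_{L_p(G)}.
\end{equation}
If $B_{2r}(x_0)\Subset G$ and $x,y\in B_r(x_0)$, then
\[
|z(x)-z(y)|\le N(\|x-y\|/r)^\nu\big(\|z\|_\infty+r^{2-d/p}\|\hat Lz\|_{L_p(G)}\big).
\]
If $G$ satisfies \eqref{eq:dens} and $z|_{\partial G}$ has a concave modulus of continuity $\omega$, then, for $x\in G$ and $y\in\partial G$,
\[
|z(x)-z(y)|\le N\|x-y\|^\nu\|\hat Lz\|_{L_p(G)}+\omega(N\|x-y\|^{\nu/2}),
\]
where now $N$ and $\nu>0$ also depend on $\kappa,r_0$ and a bound for $\diam G$.

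\item \cite[Theorems~1.1, 1.2]{K3}. Let $\Phi(x,r,q,A)$ be Borel and continuous in $r\in\R$, and let it satisfy \eqref{eq:struct} for each $r$. Assume that $|\Phi-\cM^+|\le\ell(x)$ with $\ell\in L_p(G)$. If $G$ satisfies the uniform exterior ball condition, then $\Phi(x,z,\nabla z,\nabla^2z)=0$ has an a.e.\ solution $z\in\Wl(G)\cap C(\overline G)$ for any continuous boundary datum. Moreover, a uniformly bounded family in $\Wl(G)$ with $|\cM^+[z]|\le\ell$ a.e.\ is bounded in $W^2_p(B)$ for each ball $B\Subset G$.
\end{enumerate}
For (K5), the cited theorems are applied to $2\Phi$. Its convex principal part is $\max_{a'\in\Sd_\delta}\tr[a'A]$, and the remainder is bounded by $2\fb\|q\|+2\ell$.

For $F\in\fH$, put $F^\pm:=\cM^\pm+F(\cdot,0,0)$, so that $F^-\le F\le F^+$. Since $p<d$, the Sobolev and H\"older inequalities give $F[\varphi]\in L_p(B)$ for balls $B\subset D$ and $\varphi\in W^2_p(B)$. The substitution $u\mapsto-u$, $F\mapsto-F(x,-q,-A)$ preserves $\fH$ and exchanges sub- and supersolutions, as well as $\cM^+$ and $\cM^-$. So each analytic statement below, and (K5), has a mirror image, which we use freely. We also use the following \emph{linearization}:
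\begin{equation}\label{eq:lin}
\cM^-[z]\le\ell\le\cM^+[z]\ \text{a.e.}\quad\Longrightarrow\quad\hat Lz=\ell\ \text{a.e.\ for some coefficient pair.}
\end{equation}
Indeed, the two extremes are attained by letting $\hat a$ equal $\delta$ or $1/\delta$ on the eigenspaces of $\nabla^2z$, according to sign, and $\hat b=\pm\fb\nabla z/\|\nabla z\|$. A convex combination with a Borel weight gives $\ell$.

The next two lemmas are proved in Appendix~\ref{app}. See \cite{KS} for results like the first, and \cite[Remark~1.2]{K3} for the second. We write $D_\rho:=\{x:\dist(x,\R^d\setminus D)>\rho\}$.

\begin{lemma}\label{lem:basic}
Let $F\in\fH$ and let $G\subset D$ be open.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $u\in C(\overline G)$ is a supersolution for $F$ in $G$ and $\varphi\in\Wl(G)\cap C(\overline G)$, then
\begin{equation}\label{eq:comp}
\max_{\overline G}(\varphi-u)\le\max_{\partial G}(\varphi-u)+N(\diam G)^{2-d/p}\|F[\varphi]_-\|_{L_p(G)}.
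\end{equation}
\item If $u$ is a supersolution, $w\in\Wl(G)$ and $w\le u$, then $F[w]\le0$ a.e.\ on $\{w=u\}$. A function $u\in\Wl(G)$ is a supersolution if and only if $F[u]\le0$ a.e.
\item Let $u_n$ be supersolutions for $F_n$, where $F_n$ belongs to the class $\fH$ formed with a bound $\fb_n$, $\|\fb_n\|_{L_d}\le K$. If $u_n\to u$ locally uniformly, and $F_n[\varphi]\to F[\varphi]$ in $L_p(B)$ for all balls $B\Subset G$ and $\varphi\in W^2_p(B)$, then $u$ is a supersolution for $F$.
\end{enumerate}
\end{lemma}

By dominated convergence, the condition on $F_n$ in (c) holds if $F_n\in\fH$, the functions $F_n(\cdot,0,0)$ are dominated in $L_p$, and $F_n=F$ outside sets whose measure tends to zero.

\begin{lemma}\label{lem:solve}
Let $\ell\in L_p(D)$ and $f\in C(\partial D)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The functions $z\in\Wl(D)\cap C(\oD)$ with $z=f$ on $\partial D$, $\cM^-[z]\le\ell$ and $\cM^+[z]\ge-\ell$ a.e.\ have a common bound and a common modulus of continuity. These depend on $\fb$ only through $K$.
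\item The existence statement in \textup{(K5)} holds for $G=D$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ext}
For $F\in\fH$, the set $\Sigma$ contains a minimal supersolution $\underline u$ and a maximal subsolution $\overline u$. They are uniform limits of functions $u_k$ and $u^k$, respectively, in $\Wl(D)\cap C(\oD)$ that equal $f$ on $\partial D$ and satisfy
\[
F[u_k]\ge0\ge F[u^k],\qquad F^-[z]\le0\le F^+[z]\quad\text{for }z=u_k,u^k,\qquad\text{a.e.\ in }D.
\]
\end{lemma}

\begin{proof}
The operator $F_k:=\max\{F,F^+-k\}$ lies between $F^+-k$ and $F^+$. So Lemma~\ref{lem:solve}~(b) gives $u^k$ with $F_k[u^k]=0$ and boundary datum $f$. The inequalities follow from $F^-\le F\le F_k\le F^+$. By Lemma~\ref{lem:solve}~(a), the sequence $(u^k)$ is relatively compact. Since $F_k[\varphi]-F[\varphi]=(F^+[\varphi]-F[\varphi]-k)_+\to0$ in $L_p(B)$, every accumulation point lies in $\Sigma$. By the mirror image of \eqref{eq:comp}, every subsolution of the Dirichlet problem lies below every $u^k$. Hence each accumulation point is the maximal subsolution, and the sequence converges. The statement on $\underline u$ is the mirror image.
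\end{proof}

\subsection{Approximate solutions}
In this subsection, $F\in\fH$, $h:=F(\cdot,0,0)$ and $\theta(s):=\min\{s_+,1\}$. The first two lemmas follow \cite[Lemma~4.2]{CPP}.

\begin{lemma}\label{lem:measure}
For $C,\eps>0$ there is $k_0$ such that $|\{F^-[z]\le-k_0\}|\le\eps$ for all $z\in\Wl(D)$ with $|z|\le C$ and $F^-[z]\le0$ a.e.
\end{lemma}

\begin{proof}
Take a coefficient pair with $\hat Lz=\cM^-[z]$ and a diffusion for it. Let $B=B_r(x)\Subset D$ and $E:=\{F^-[z]\le-k\}\cap B$. By (K1),
\[
k\,E_x\int_0^{\tau_B}\1_E(X_t)\,dt\le-E_x\int_0^{\tau_B}(\hat Lz+h)(X_t)\,dt\le2C+N\|h\|_{L_p(D)}.
\]
By \eqref{eq:occ}, the left side is at least $kN^{-2}r^2(|E|/|B|)^{3\mu}$. So $|E|\to0$ as $k\to\infty$, uniformly in $z$. Finitely many such balls cover $D$ up to a set of measure $\eps/2$.
\end{proof}

\begin{lemma}\label{lem:touch}
Let $u\in C(\oD)$ be a supersolution for $F$ in $D$. There are $w_k\in\Wl(D)\cap C(\oD)$ such that $w_k\le u$, $F^-[w_k]\le0$ a.e., $w_k\to u$ uniformly and $|\{w_k<u\}|\to0$.
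\end{lemma}

\begin{proof}
Fix $k$. Lemma~\ref{lem:solve}~(b) gives $z_n$ with
\[
F^-[z_n]+k\,\theta\big(n(u-z_n)\big)=0\ \text{a.e.\ in }D,\qquad z_n=u\ \text{on }\partial D.
\]
On the open set $\{z_n>u\}$ we have $F[z_n]\ge F^-[z_n]=0$, so this set is empty by \eqref{eq:comp}. Also $-k\le F^-[z_n]\le0$. By Lemma~\ref{lem:solve}~(a) and (K5), a subsequence converges uniformly to some $w_k\in\Wl(D)\cap C(\oD)$. It satisfies $w_k\le u$, with equality on $\partial D$. On each compact subset of $\{w_k<u\}$, we have $F^-[z_n]=-k$ for large $n$ in the subsequence. Lemma~\ref{lem:basic}~(b), (c) therefore give
\begin{equation}\label{eq:obst}
F^-[w_k]\le0\ \text{a.e.\ in }D,\qquad F^-[w_k]=-k\ \text{a.e.\ on }\{w_k<u\}.
\end{equation}
By \eqref{eq:ABP} applied to $-w_k$, we have $w_k\ge-\|u\|_\infty-N\|h\|_{L_p}$. So $(w_k)$ is bounded, and Lemma~\ref{lem:measure} gives $|\{w_k<u\}|\to0$.

Let $\psi\in C^\infty(\R^d)$ satisfy $u-\eps\le\psi\le u$ on $\oD$. On $\{w_k<\psi\}$, the function $w_k$ is a solution for $F^-+k$ by \eqref{eq:obst}, and $w_k=\psi$ on the boundary of this set. Hence \eqref{eq:comp} gives
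\[
u-w_k\le\eps+N\|(F^-[\psi]+k)_-\|_{L_p(D)}.
\]
The norm tends to zero as $k\to\infty$, and $\eps$ was arbitrary.
\end{proof}

Two functions in $\Wl$ have the same first and second derivatives a.e.\ on the set where they agree. The sets $\{w_k=u\}$ cover $D$ up to a null set. So there are Borel maps $\nabla u$ and $\nabla^2u$, unique up to null sets, with
\[
(\nabla u,\nabla^2u)=(\nabla w,\nabla^2w)\ \text{a.e.\ on }\{w=u\},\qquad\text{for every }w\in\Wl(D).
\]
The same holds for subsolutions, and uniqueness shows that the two constructions agree when both apply. This defines $\tilde F[u]$ a.e.\ for any $\tilde F\in\fH$.

\begin{lemma}\label{lem:ae}
Let $u\in C(\oD)$ be a supersolution for $F$ in $D$, and let $\tilde F\in\fH$. Then $u$ is a supersolution for $\tilde F$ if and only if $\tilde F[u]\le0$ a.e.
\end{lemma}

\begin{proof}
Necessity follows from Lemma~\ref{lem:basic}~(b), applied with each $w_k$. For sufficiency, let $F_k$ equal $\tilde F$ on $\{w_k=u\}$ and $F^-$ elsewhere. Then $F_k[w_k]\le0$ a.e., and Lemma~\ref{lem:basic}~(c) applies.
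\end{proof}

We now come to the two-sided approximation.

\begin{lemma}\label{lem:two}
Let $u_1,\dots,u_m\in\Sigma$ and $\eps>0$. There is a map $Z\colon C(\oD)\to\Wl(D)\cap C(\oD)$ such that, for all $\psi,\psi'\in C(\oD)$,
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $Z\psi=f$ on $\partial D$, and $F^-[Z\psi]\le0\le F^+[Z\psi]$ a.e.;
\item $|\{F[Z\psi]\ne0\}|\le2\eps$;
\item $\max_{\oD}(Z\psi-Z\psi')\le\max_{\oD}(\psi-\psi')_+$;
\item $\|Zu_i-u_i\|_\infty\le3\eps$ for $i=1,\dots,m$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: The switching operator.} By Lemma~\ref{lem:touch} and its mirror image, there are functions $w_i\le u_i\le w_i'$ in $\Wl(D)\cap C(\oD)$ such that $w_i'-w_i\le\eps$ and the set $G:=D\cap\bigcup_i\{w_i<w_i'\}$ has measure at most $\eps$. Together with Lemma~\ref{lem:basic}~(b), we have
\begin{equation}\label{eq:barr}
F^-[w_i]\le0\le F^+[w_i']\ \text{a.e.\ in }D,\qquad F[w_i]\le0\le F[w_i']\ \text{a.e.\ in }D\setminus G.
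\end{equation}
Put $\vartheta(s):=\theta(\frac12+\frac s{2\eps})$, which is $0$ for $s\le-\eps$ and $1$ for $s\ge\eps$. For $k\ge0$, to be chosen below, define
\[
\tilde F(x,s,q,A):=\begin{cases}F(x,q,A),&x\in D\setminus G,\\ \vartheta(s)F^-(x,q,A)+(1-\vartheta(s))F^+(x,q,A),&x\in G,\end{cases}
\qquad\Phi:=\max\{\tilde F,F^+-k\}.
\]
The operator $\Phi$ satisfies \eqref{eq:struct} for each $s$, and it is continuous and nonincreasing in $s$. Moreover,
\[
\max\{F^-,F^+-k\}\le\Phi\le F^+.
\]
By Lemma~\ref{lem:solve}~(b), we can choose $z=Z\psi$ with
\[
\Phi(x,z-\psi,\nabla z,\nabla^2z)=0\ \text{a.e.\ in }D,\qquad z=f\ \text{on }\partial D.
\]
Property~(1) follows from the bounds on $\Phi$. We write $\Phi_\psi(x,q,A):=\Phi(x,z(x)-\psi(x),q,A)$. Then $\Phi_\psi\in\fH$ and $\Phi_\psi[z]=0$.

\emph{Step 2: The exceptional set.} By (1) and Lemma~\ref{lem:solve}~(a), the functions $Z\psi$ have a bound and a modulus of continuity that do not depend on $k$ or $\psi$. By the mirror image of Lemma~\ref{lem:measure}, we have $|\{F^+[Z\psi]\ge k\}|\le\eps$ for all $\psi$ once $k$ is large. Outside this set and $G$, the equation reduces to $F[Z\psi]=0$. This proves (2).

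\emph{Step 3: Monotonicity.} Let $z=Z\psi$, $z'=Z\psi'$ and $c:=\max(\psi-\psi')_+$. On the open set $O:=\{z>z'+c\}\subset D$ we have $z-\psi>z'-\psi'$, and so $\Phi_{\psi'}[z]\ge\Phi_\psi[z]=0$. Since $z'$ is a solution for $\Phi_{\psi'}$ and $z-z'=c$ on $\partial O$, estimate \eqref{eq:comp} shows that $O$ is empty. This proves (3).

\emph{Step 4: Trapping.} Let $z=Zu_i$. Since $z=u_i$ on $\partial D$, the common modulus gives $\rho>0$, independent of $k$, such that $|z-u_i|\le\eps$ outside $D_\rho$. On $O:=\{z>u_i+\eps\}\subset D_\rho$ we have $\vartheta(z-u_i)=1$. So \eqref{eq:barr} gives
\[
\Phi_{u_i}[w_i]\le(F^+[w_i]-k)_+\quad\text{a.e.\ in }O.
\]
On $\partial O$ we have $z-w_i\le2\eps$. The mirror image of \eqref{eq:comp} yields
\[
z-u_i\le z-w_i\le2\eps+N\|(F^+[w_i]-k)_+\|_{L_p(D_\rho)}\quad\text{in }O.
\]
As $F^+[w_i]\in L_p(D_\rho)$, the right side is at most $3\eps$ for large $k$.

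On $O':=\{z<u_i-\eps\}$ we have $\vartheta(z-u_i)=0$, so $\Phi_{u_i}[w_i']\ge0$ a.e.\ by \eqref{eq:barr}. On $\partial O'$ we have $w_i'-z\le2\eps$. Now \eqref{eq:comp} gives $u_i-z\le w_i'-z\le2\eps$ in $O'$. This proves (4). It remains to fix one $k$ that is large enough for Step~2 and for all $i$.
\end{proof}

\subsection{Extracting a convergent subsequence}

\begin{lemma}\label{lem:markov}
Let the coefficient pairs $(a_k,b_k)$ agree with a pair $(\hat a,\hat b)$ outside sets $E_k$ with $\sum_k|E_k|<\infty$, and let $(P_x^k)$ be diffusions for them. There are a subsequence and a diffusion $(P_x)$ for $(\hat a,\hat b)$ such that, along the subsequence, $P_x^k\to P_x$ weakly for every $x\in\R^d$.
\end{lemma}

\begin{proof}
Let $T^k_t$ and $U^k_s$ be the semigroups and resolvents, and let $\phi\in C_c^\infty(\R^d)$. The moment bound in (K3) gives
\[
\|T_t^k\phi-sU_s^kT_t^k\phi\|_\infty\le\|\phi-sU^k_s\phi\|_\infty\le N\|\nabla\phi\|_\infty s^{-1/2}.
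\]
For fixed $s$, the functions $U^k_sT_t^k\phi$ are H\"older continuous uniformly in $k$ and $t$, by (K3). Hence the functions $T^k_t\phi$ are equicontinuous in $x$. The moment bound also shows that they are equicontinuous in $t$ and that, for fixed $t$, they vanish at infinity uniformly in $k$. By a diagonal argument and density, there is a subsequence along which $T^k_t\phi\to T_t\phi$ uniformly, for every $t\ge0$ and $\phi\in C_0(\R^d)$, where each $T_t$ is a contraction of $C_0(\R^d)$. For $t_1<\dots<t_n$ and $\phi_i\in C_0(\R^d)$, it follows that
\[
E_x^k\prod_{i=1}^n\phi_i(X_{t_i})\to T_{t_1}\Big(\phi_1T_{t_2-t_1}\big(\phi_2\cdots T_{t_n-t_{n-1}}\phi_n\big)\Big)(x).
\]
The Borel--Cantelli lemma gives $a_k\to\hat a$ a.e., and dominated convergence gives $b_k\to\hat b$ in $L_d$. By (K2), the sequence $(P_x^k)_k$ is tight and its accumulation points solve \eqref{eq:SDE}. The display identifies their finite-dimensional distributions. So $P_x^k$ converges for each $x$, and the limits form a Markov family with semigroup $T_t$.
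\end{proof}

\begin{lemma}\label{lem:linear}
Let $(\hat a,\hat b)$ be a coefficient pair, let $\hat g\in L_p(D)$, and let $F\in\fH$ be given by $F[\varphi]=\hat L\varphi+\hat g$. If $u\in C(\oD)$ is a supersolution, a subsolution or a solution for $F$ in $D$, then there is a diffusion for $(\hat a,\hat b)$ under which
\[
Y_t:=u(X_{t\wedge\tau_D})+\int_0^{t\wedge\tau_D}\hat g(X_s)\,ds
\]
is a supermartingale, a submartingale or a martingale, respectively.
\end{lemma}

\begin{proof}
\emph{Step 1: Modified coefficients.} If $u$ is a supersolution, take functions $z_k\to u$ from Lemma~\ref{lem:touch} such that $E_k:=\{z_k<u\}$ has measure at most $2^{-k}$. Outside $E_k$ we have $F[z_k]\le0$ a.e., and we keep $(\hat a,\hat b)$ there. On $E_k$ we replace it by a pair that realizes $\cM^-[z_k]$. The resulting operator $L_k$ satisfies
\begin{equation}\label{eq:Lk}
L_kz_k+\hat g\le0\quad\text{a.e.\ in }D.
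\end{equation}
If $u$ is a solution, apply Lemma~\ref{lem:two} with datum $u|_{\partial D}$, $u_1=u$ and $\eps=2^{-k}$, and put $z_k:=Zu$ and $E_k:=\{F[z_k]\ne0\}$. By property~(1) and \eqref{eq:lin}, we can change the pair on $E_k$ so that \eqref{eq:Lk} holds with equality. In both cases, choose diffusions $(P^k_x)$ for the modified pairs and let $(P_x)$ be given by Lemma~\ref{lem:markov}.

\emph{Step 2: The limit.} Fix $x\in D$ and put $\sigma_\rho:=\tau_{D_\rho}$ for $0<\rho<\dist(x,\partial D)$. The function $\rho\mapsto E_x\sigma_\rho$ is finite and monotone. Let $\rho$ be one of its continuity points, so that $\sigma_{\rho\pm\eta}\to\sigma_\rho$ $P_x$-a.s.\ as $\eta\searrow0$. If two paths $\omega,\omega'$ are $\eta$-close on $[0,t]$, then
\[
t\wedge\sigma_{\rho+\eta}(\omega)\le t\wedge\sigma_\rho(\omega')\le t\wedge\sigma_{\rho-\eta}(\omega).
\]
Hence $t\wedge\sigma_\rho$ is $P_x$-a.s.\ continuous on path space.

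Let $s<t$, and let $\Psi\ge0$ be a bounded continuous function of the path up to time $s$. It\^o's formula, applied to an extension of $z_k$ from $\overline{D_\rho}$, and \eqref{eq:Lk} give
\[
E_x^k\big[\Psi\,(Y_{t\wedge\sigma_\rho}-Y_{s\wedge\sigma_\rho})\big]\le2\|\Psi\|_\infty\|z_k-u\|_\infty\to0.
\]
If $\hat g$ in $Y$ is replaced by a bounded continuous $\ell$, the integrand is bounded and $P_x$-a.s.\ continuous, so its expectation converges to that under $P_x$. By \eqref{eq:kry}, the replacement costs at most $N\|\Psi\|_\infty\|\hat g-\ell\|_{L_p(D)}$ under each $P_x^k$ and under $P_x$. Thus $E_x[\Psi(Y_{t\wedge\sigma_\rho}-Y_{s\wedge\sigma_\rho})]\le0$.

Let $\rho\searrow0$ through continuity points. Then $\sigma_\rho\nearrow\tau_D$, and $|Y|$ is bounded by the integrable variable $\|u\|_\infty+\int_0^{\tau_D}|\hat g(X_s)|\,ds$. So $Y$ is a $P_x$-supermartingale. When \eqref{eq:Lk} is an equality, the same argument applies to $-Y$ under the same diffusion. The subsolution case follows by changing signs.
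\end{proof}

\subsection{Conclusion}\label{sec:concl}
Let $H^{\alpha\beta}\in\fH$ be given by $H^{\alpha\beta}[\varphi]=L^{\alpha\beta}\varphi+g^{\alpha\beta}$. Suppose that $\varphi$ has Borel derivatives $\nabla\varphi,\nabla^2\varphi$, either in the Sobolev sense or in the sense introduced before Lemma~\ref{lem:ae}. Put
\[
h_\varphi(\lambda,\gamma,x):=\langle b(\lambda,\gamma,x),\nabla\varphi(x)\rangle+\tfrac12\tr[a(\lambda,\gamma,x)\nabla^2\varphi(x)]+g(\lambda,\gamma,x).
\]
By the measurable maximum theorem \cite[Theorem~18.19]{AB}, there are $\beta_\varphi\in\cB$ maximizing $h_\varphi(\lambda,\cdot,x)$ and $\alpha_\varphi\in\cA$ minimizing $\max_\gamma h_\varphi(\cdot,\gamma,x)$. Then, for all $\lambda,\gamma$ and $x\in D$,
\begin{equation}\label{eq:sel}
h_\varphi(\alpha_\varphi(x),\gamma,x)\le H[\varphi](x)\le h_\varphi(\lambda,\beta_\varphi(\lambda,x),x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
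(a) Let $u$ be a supersolution and put $\alpha^*:=\alpha_u$. By Lemma~\ref{lem:ae} and \eqref{eq:sel}, we have $H^{\alpha^*\beta}[u]\le H[u]\le0$ a.e.\ for every $\beta$. By Lemma~\ref{lem:ae} again, $u$ is a supersolution for $H^{\alpha^*\beta}$. Lemma~\ref{lem:linear} provides the diffusion.

Conversely, let $\alpha^*$ have the stated property, and suppose that $u$ is not a supersolution. Then there are $\varphi\in\Wl(D)$, a ball $B=B_r(x_0)\Subset D$ and $\eta>0$ such that $u-\varphi$ attains its minimum over $\overline B$ at $x_0$ and $H[\varphi]\ge\eta$ a.e.\ in $B$. Take the diffusion given for $(\alpha^*,\beta)$ with $\beta=\beta_\varphi$. Optional stopping gives the first inequality below, and It\^o's formula with \eqref{eq:sel} gives the second:
\begin{align*}
E_{x_0}\Big[u(X_{\tau_B})+\int_0^{\tau_B}g^{\alpha^*\beta}(X_t)\,dt\Big]&\le u(x_0),\\
E_{x_0}\Big[\varphi(X_{\tau_B})+\int_0^{\tau_B}g^{\alpha^*\beta}(X_t)\,dt\Big]&\ge\varphi(x_0)+\eta E_{x_0}\tau_B.
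\end{align*}
Subtracting them contradicts the minimality of $x_0$. For subsolutions, use $\beta^*:=\beta_u$ in the first argument and $\alpha_\varphi$ in the second.

(b) Sufficiency follows from (a). Let $u$ be a solution and put $(\alpha^*,\beta^*):=(\alpha_u,\beta_u)$. By Lemma~\ref{lem:ae}, its mirror image and \eqref{eq:sel}, we have $H^{\alpha^*\beta^*}[u]=H[u]=0$ a.e., and $u$ is a solution for $H^{\alpha^*\beta^*}$. For this pair, take the diffusion from the martingale case of Lemma~\ref{lem:linear}. For the other pairs with $\alpha=\alpha^*$ or $\beta=\beta^*$, take the diffusions constructed in (a). For all remaining pairs, take any diffusion. Letting $t\to\infty$ in $E_xY_t^{\alpha\beta}$ gives \eqref{eq:saddle}.

(c) Let $\underline u$ and $u_k$ be as in Lemma~\ref{lem:ext} for $F=H$. Take any response to $\beta_{u_k}$ from $x\in D$. It\^o's formula, \eqref{eq:sel} and $H[u_k]\ge0$ give
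\[
E\Big[u_k(X_{t\wedge\tau_{D_\rho}})+\int_0^{t\wedge\tau_{D_\rho}}g_s\,ds\Big]\ge u_k(x).
\]
Here null sets play no role, by \eqref{eq:kry}. Letting $t\to\infty$ and $\rho\to0$ yields $J\ge u_k(x)$. Thus $v^-\ge\underline u$. On the other hand, (a) applied to $\underline u$ gives, for each $\beta$, a feedback response with $J\le\underline u(x)$. So $v^-=\underline u$, whether all responses or only feedback responses are allowed. The identity $v^+=\overline u$ follows in the same way, using $\alpha_{u^k}$ and the second half of (a). On $\partial D$, all these functions equal $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By Theorem~\ref{thm:main}~(c) and Lemmas~\ref{lem:ext} and~\ref{lem:solve}~(a), the guaranteed payoffs have a common bound and modulus of continuity for all coefficients with ellipticity $\delta$ and a drift bound of norm at most $K$. Write $\|\cdot\|_*$ for the maximum norm over $\Lambda\times\Gamma$. If $H'$ and $H''$ are the Hamiltonians of $(a',b')$ and $(a'',b'')$, then
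\begin{equation}\label{eq:diff}
|H'[\varphi]-H''[\varphi]|\le N\|a'-a''\|_*\|\nabla^2\varphi\|+\|b'-b''\|_*\|\nabla\varphi\|.
\end{equation}

(a) Compactness follows from the common modulus. Since $\|b_n-b\|_*\le\fb_n+\fb$ and $\fb_n\to\fb$ in $L_d$, we have $\|b_n-b\|_*\to0$ in $L_d$. For $\varphi\in W^2_p(B)$ we have $\nabla\varphi\in L_{dp/(d-p)}(B)$. So \eqref{eq:diff} shows that Lemma~\ref{lem:basic}~(c) and its mirror image apply.

(b) Fix $n$ and put $\eps:=2^{-n}$. Apply Lemma~\ref{lem:two} with $F=H$ and $u_1=u$. Put $z:=Zu$ and $E_n:=\{H[z]\ne0\}$. By \eqref{eq:lin}, there is a coefficient pair with $\hat Lz+H(\cdot,0,0)=0$ a.e.\ in $D$. Define
\[
(\tilde a,\tilde b)(\lambda,\gamma,x):=\begin{cases}(a,b)(\lambda,\gamma,x),&x\notin E_n,\\(\hat a,\hat b)(x),&x\in E_n.\end{cases}
\]
On $E_n$ these coefficients do not depend on the controls, and $\min_\lambda\max_\gamma g=H(\cdot,0,0)$. So their Hamiltonian $\tilde H$, formed with the original $g$, satisfies $\tilde H[z]=0$ a.e.\ in $D$.

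Let $a_\eta,b_\eta,\fb_\eta$ be the standard mollifications of $\tilde a,\tilde b,\fb$ in $x$ at scale $\eta$. Then $a_\eta\in\Sd_\delta$, $\|b_\eta\|\le\fb_\eta$ and $\|\fb_\eta\|_{L_d}\le K$, and the coefficients have the required smoothness. Regard $\tilde a$ and $\tilde b$ as locally Bochner integrable maps of $x$ into the separable Banach space of continuous functions on $\Lambda\times\Gamma$. As $\eta\to0$, we obtain $\|a_\eta-\tilde a\|_*\to0$ a.e., and $\|b_\eta-\tilde b\|_*\to0$ a.e.\ and in $L_d$. By \eqref{eq:diff}, the Hamiltonians $H_\eta$ satisfy $H_\eta[z]\to0$ in $L_p(D_\rho)$ for each $\rho$.

Let $v_\eta^\pm$ be the guaranteed payoffs. The common modulus gives $\rho$, independent of $\eta$, with $|v_\eta^\pm-z|\le\eps$ outside $D_\rho$. By \eqref{eq:comp} and its mirror image,
\[
\|v_\eta^\pm-z\|_\infty\le\eps+N\|H_\eta[z]\|_{L_p(D_\rho)}.
\]
Choose $\eta$ so small that the right side is at most $2\eps$, that $\|\fb_\eta-\fb\|_{L_d}\le\eps$, and that $\|a_\eta-\tilde a\|_*+\|b_\eta-\tilde b\|_*\le\eps$ on $B_n(0)$ outside a set of measure $\eps$. Set $(a_n,b_n,\fb_n):=(a_\eta,b_\eta,\fb_\eta)$. Then $\|v_n^\pm-u\|_\infty\le5\cdot2^{-n}$. Since $|E_n|\le2^{1-n}$, the Borel--Cantelli lemma shows that $(a_n,b_n)$ is an approximation of $(a,b)$.
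\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
(a) The extremal elements are given by Lemma~\ref{lem:ext}. Put $y:=\overline u-\underline u$ and $y_k:=u^k-u_k$. Then $y_k\ge y\ge0$ by \eqref{eq:comp}, and $\cM^-[y_k]\le F[u^k]-F[u_k]\le0$ a.e. Suppose that $y(x)=0$ at some $x\in D$. Let $B=B_r(x)\Subset D$, $\eta>0$ and $E:=B\cap\{y>\eta\}$. Under a diffusion for a pair realizing $\cM^-[y_k]$, the process $y_k(X_{t\wedge\tau_B})$ is a nonnegative supermartingale. So the probability of visiting $E$ before $\tau_B$ is at most $y_k(x)/\eta$, which tends to zero. By \eqref{eq:occ}, $|E|=0$. Hence $y=0$ on $B$. The zero set of $y$ is thus open and closed in the connected set $D$.

(b) Let $\{u_1,u_2,\dots\}$ now denote a countable dense subset of $\Sigma$, and let $Z_m$ be given by Lemma~\ref{lem:two} for its first $m$ elements and $\eps=2^{-m}$. The maps $Z_m$ are nonexpansive, and their ranges lie in one compact subset of $C(\oD)$, by Lemma~\ref{lem:solve}~(a). Since $C(\oD)$ is separable, a subsequence converges pointwise to a map $R$, which satisfies \eqref{eq:R}.

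For fixed $\psi$, property~(1) and \eqref{eq:lin} show that $Z_m\psi$ solves an equation $F_m[Z_m\psi]=0$, where $F_m\in\fH$, $F_m(\cdot,0,0)=F(\cdot,0,0)$, and $F_m=F$ outside a set of measure at most $2^{1-m}$. Lemma~\ref{lem:basic}~(c) and its mirror image give $R\psi\in\Sigma$. By property~(4), $R$ fixes each $u_i$, and by continuity it fixes all of $\Sigma$. So $\Sigma$ is both the range and the fixed point set of $R$. It is therefore relatively compact and closed.
\end{proof}

\appendix
\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:solve}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) We may assume that the norm in \eqref{eq:comp} is finite. Let $B\supset\overline G$ be a ball of radius $2\diam G$ and let $\eta>0$. By (K5), there is $\psi$ with $\cM^-[\psi]=(F[\varphi]_-+\eta)\1_G$ in $B$ and $\psi=0$ on $\partial B$. By \eqref{eq:lin} and \eqref{eq:ABP},
\[
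|\psi|\le N(\diam G)^{2-d/p}\|F[\varphi]_-+\eta\|_{L_p(G)}.
\]
By \eqref{eq:struct}, $F[\varphi+\psi]\ge\eta$ a.e.\ in $G$. So $u-\varphi-\psi$ has no local minimum in $G$, and its minimum is attained on $\partial G$. Letting $\eta\to0$ gives \eqref{eq:comp}.

We derive (b) and (c) from the following claim. Let $u\in C(G)$ satisfy \eqref{eq:comp} on all balls $B\Subset G$, for all $\varphi\in W^2_p(B)$. If $\varphi\in\Wl(G)$ and $u-\varphi$ has a local minimum at $x_0$, then there is no $\eta>0$ with
\begin{equation}\label{eq:small}
\|(F[\varphi]-\eta)_-\|_{L_p(B_r(x_0))}=o(r^{d/p}),\qquad r\to0.
\end{equation}
Suppose there is one. Normalize $\varphi(x_0)=u(x_0)$, and put $\varphi_\eps:=\varphi-\eps\|x-x_0\|^2$ with $\eps:=\eta\delta/d$. On $B_r(x_0)$, we have $F[\varphi_\eps]\ge F[\varphi]-\eta-2\eps r\fb$. By H\"older's inequality,
\[
r\|\fb\|_{L_p(B_r(x_0))}\le Nr^{d/p}\|\fb\|_{L_d(B_r(x_0))}=o(r^{d/p}).
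\]
So \eqref{eq:comp} for $\varphi_\eps$ on $B_r(x_0)$ gives $0\le-\eps r^2+o(r^2)$, a contradiction. In particular, such a $u$ is a supersolution, since otherwise $F[\varphi]\ge\eta$ a.e.\ near $x_0$ for some test function and some $\eta>0$.

(b) Let $x_0\in\{w=u\}$ be an $L_p$-Lebesgue point of $F[w]$. If $\eta:=F[w](x_0)$ were positive, \eqref{eq:small} would hold with $\varphi=w$. This proves the first statement, and with $w=u$ the necessity in the second. If $u\in\Wl(G)$ and $F[u]\le0$, then $\cM^+[\varphi-u]\ge F[\varphi]$. So \eqref{eq:lin} and \eqref{eq:ABP} give \eqref{eq:comp} on balls, and the claim applies.

(c) On each ball, \eqref{eq:comp} holds for $(u_n,F_n)$ with a constant independent of $n$. It passes to the limit, and the claim applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
(a) By \eqref{eq:lin}, each such $z$ satisfies $|\hat Lz|\le|\ell|$ a.e.\ for some coefficient pair. The three estimates in (K4) give the bound and the modulus.

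(b) Extend $f$ to a bounded uniformly continuous function on $\R^d$. Let $\rho$ be small, $y\in\partial D_\rho$, and $y'\in\partial D$ a nearest point. The ball $B_\rho(y')$ does not meet $\overline{D_\rho}$, so $D_\rho$ satisfies the uniform exterior ball condition. For $r\le2\rho$, the set $B_r(y)\cap B_\rho(y')$ contains a ball of radius $r/2$. For $r\ge2\rho$, the ball $B_r(y)$ contains $B_{r/2}(y')$. Hence $D_\rho$ satisfies \eqref{eq:dens} with $2^{-d}\kappa$ in place of $\kappa$.

By (K5), the equation has a solution $z_\rho$ in $D_\rho$ with boundary datum $f$. Extend it by $f$. We have $|\cM^+[z_\rho]|\le\ell$ in $D_\rho$. The argument for (a), applied on the components of $D_\rho$, shows that the $z_\rho$ are bounded and equicontinuous. By (K5), they are also locally bounded in $W^2_p$. So a subsequence converges uniformly, as $\rho\to0$, to some $z\in\Wl(D)\cap C(\oD)$ with $z=f$ on $\partial D$. The operators $\Phi(x,z_\rho(x),q,A)$ belong to $\fH$. They converge to $\Phi(x,z(x),q,A)$ in the sense of Lemma~\ref{lem:basic}~(c), because $\Phi$ is continuous in $r$ and the differences are bounded by $2\ell$. Lemma~\ref{lem:basic}~(b), (c) and their mirror images show that $z$ solves the equation a.e.
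\end{proof}

\end{document}
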